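# A Short Proof of the Approximation Ratio for the Minimum Hitting Set of Bundles Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM HITTING SET OF BUNDLES problem (MHSB), elements have nonnegative costs, a bundle is a set of elements, and the input lists several sets of bundles. One looks for a cheapest set of elements that contains a whole bundle from each of these sets. Angel, Bampis and Gourvès gave a deterministic $N(1-(1-\frac1N)^M)$-approximation algorithm, where every set has at most $N$ bundles and every element appears in at most $M$ sets.

We give a short, self-contained proof of their theorem, for the same algorithm and with the same guarantee relative to the linear relaxation. We observe that the support of an optimal fractional solution costs at most $N$ times its value. The ratio then follows from one application of Jensen's inequality.

## 1 Introduction

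An instance of MHSB consists of a finite set $\mathcal E$ of elements, a rational cost $c_e\ge 0$ for each $e\in\mathcal E$, and nonempty sets $S_1,\dots,S_m$ whose members, called *bundles*, are subsets of $\mathcal E$. A set $\mathcal E'\subseteq\mathcal E$ is a *solution* if each $S_j$ has a bundle $b\subseteq\mathcal E'$. We write $C(\mathcal E')=\sum_{e\in\mathcal E'}c_e$, and $OPT$ is the least cost of a solution. When all bundles are singletons, this is the MINIMUM HITTING SET problem, or equivalently MINIMUM SET COVER.

An element *appears* in $S_j$ if it lies in some bundle of $S_j$. Let $N=\max_j|S_j|$, and let $M$ be the largest number of sets in which one element appears. We assume $M\ge1$, since otherwise the empty set is a solution. Throughout,

$$\rho=N\Big(1-\Big(1-\frac1N\Big)^M\Big).$$

### 1.1 Applications and earlier work

Angel, Bampis and Gourvès [1] introduced MHSB and proved that it has a deterministic $\rho$-approximation algorithm. They applied this to multiple-query optimization in databases and to MIN $k$-SAT. In the second application $N=2$ and $M=k$, which recovers the ratio $2(1-2^{-k})$ of Bertsimas, Teo and Vohra [2]. Gottschau and Leichter [3] later studied MHSB with interval bundles. The only proof of the general ratio $\rho$ that we know of is the one in [1].

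The algorithm of [1] solves a linear program and draws one bundle from each set independently. An element of fractional value $t$ is then selected with probability at most $1-(1-t)^M$. The theorem would be immediate if this quantity were always at most $\rho t$. It is so for $t\ge 1/N$, but for $M\ge2$ it is not when $0<t<1/N$, as is pointed out in [1]. This obstacle is overcome there by a nonlinear transformation of the fractional solution, whose analysis takes a lemma and three propositions.

### 1.2 Contribution

We show that the inequality $1-(1-t)^M\le\rho t$ is needed at one point only. By concavity, it is enough to check it at the cost-weighted mean of the *positive* fractional values. In an optimal solution of positive value, this mean is at least $1/N$. Otherwise, lowering all positive variables by the same small amount and rescaling would give a cheaper solution.

The theorem, the linear program, the rounding with its probability bound, and the derandomization all come from [1]. Our contribution is the argument leading from the probability bound to the ratio $\rho$. Its only lemma extends to bundles a classical fact about SET COVER that goes back to Hochbaum [4]: rounding up every positive variable of an optimal fractional solution loses at most a factor equal to the maximum frequency. That fact is usually derived from complementary slackness. We prove the extension directly, by a perturbation of the kind used to establish half-integrality for VERTEX COVER (see [5, Chapter 14]).

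The only outside results we use are Jensen's inequality and the polynomial-time solvability of linear programs.

### 1.3 Organization of the paper

Section 2 contains the complete proof. Section 3 compares it with the original one, and Section 4 concludes.

## 2 The LP-based algorithm

### 2.1 Linear relaxation

Let LP be the following program, with a variable $x_e$ for each element and a variable $y_{j,b}$ for each $j$ and each $b\in S_j$.

$$
\begin{aligned}
\text{minimize}\quad & \sum_{e\in\mathcal E}c_ex_e\\
\text{subject to}\quad & \sum_{b\in S_j}y_{j,b}\ge1 && \text{for all } j, && (1)\\
& \sum_{b\in S_j:\ e\in b}y_{j,b}\le x_e && \text{for all } j \text{ and } e, && (2)\\
& x\ge0,\quad y\ge 0. && && (3)
\end{aligned}
$$

Denote its optimal value by $OPT_f$. A solution of MHSB, together with one covered bundle per set, gives a feasible 0-1 point of the same cost. Hence $OPT_f\le OPT$.

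Compute an optimal solution $(x,y)$. Divide each vector $y_j=(y_{j,b})_{b\in S_j}$ by the sum of its entries, and then replace each $x_e$ by $\min\{x_e,1\}$. This preserves feasibility and does not raise the cost. So we may assume that each $y_j$ is a probability distribution on $S_j$ and that $0\le x_e\le 1$ for all $e$.

### 2.2 Randomized rounding

The algorithm R-ROUNDING of [1] draws a bundle from each $S_j$ according to $y_j$, independently, and returns the union $\mathcal E'$ of these bundles. This union is always a solution. The analysis rests on the following lemma, which is proved right after the theorem.

**Lemma 1.** *If $(x,y)$ is an optimal solution of LP, then its support $U=\{e\in\mathcal E: x_e>0\}$ satisfies $C(U)\le N\cdot OPT_f$.*

**Theorem 1 (Angel, Bampis and Gourvès).** *The output of R-ROUNDING satisfies $\mathbf E[C(\mathcal E')]\le\rho\cdot OPT_f$.*

*Proof.* The function

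$$\varphi(t)=1-(1-t)^M=t\sum_{k=0}^{M-1}(1-t)^k$$

is concave on $[0,1]$, and $\varphi(0)=0$. An element $e$ appears in at most $M$ sets. By (2), the bundle drawn from any one of them contains $e$ with probability at most $x_e$. Independence gives $\Pr[e\in\mathcal E']\le\varphi(x_e)$, and so

$$\mathbf E[C(\mathcal E')]\le\sum_{e\in U}c_e\,\varphi(x_e).$$

If $C(U)=0$, we are done. Otherwise, consider the weighted mean

$$\mu=\sum_{e\in U}\frac{c_e}{C(U)}\,x_e=\frac{OPT_f}{C(U)}.$$

It is at most $1$, and by Lemma 1 it is at least $1/N$. Jensen's inequality now gives

$$\mathbf E[C(\mathcal E')]\le C(U)\,\varphi(\mu)=OPT_f\sum_{k=0}^{M-1}(1-\mu)^k\le OPT_f\sum_{k=0}^{M-1}\Big(1-\frac1N\Big)^k=\rho\cdot OPT_f.\qquad\square$$

#### Proof of Lemma 1

*Proof.* Choose $\varepsilon\in(0,1/N)$ smaller than every positive coordinate of $(x,y)$, and subtract $\varepsilon$ from each positive coordinate. The cost becomes $OPT_f-\varepsilon\,C(U)$, and (3) still holds.

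Each constraint (2) also still holds. If its left side was zero, it stays zero. Otherwise its left side loses at least $\varepsilon$, while its right side loses exactly $\varepsilon$.

The left side of each constraint (1) has at most $N$ terms, so it is still at least $1-N\varepsilon$. Dividing all coordinates by $1-N\varepsilon$ therefore gives a feasible solution. Its cost is at least $OPT_f$, that is,

$$OPT_f-\varepsilon\,C(U)\ge(1-N\varepsilon)\,OPT_f.$$

Hence $C(U)\le N\cdot OPT_f$. $\square$

### 2.3 Derandomization

The randomness is removed as in [1], by the method of conditional expectations. If the bundles are drawn independently from arbitrary distributions $z_1,\dots,z_m$ on $S_1,\dots,S_m$, the expected cost of their union is

$$F(z)=\sum_{e\in\mathcal E}c_e\Big(1-\prod_{j=1}^m\Big(1-\sum_{b\in S_j:\ e\in b}z_{j,b}\Big)\Big).$$

The algorithm D2-ROUNDING starts from $z=y$. For $j=1,\dots,m$ in turn, it replaces $z_j$ by the point mass on a bundle of $S_j$, chosen to make $F$ smallest. It returns the union of the $m$ chosen bundles.

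**Theorem 2 (Angel, Bampis and Gourvès).** *D2-ROUNDING is a deterministic polynomial-time algorithm for MHSB whose output costs at most $\rho\cdot OPT_f$. In particular, it is an $N(1-(1-\frac1N)^M)$-approximation algorithm.*

*Proof.* With the other distributions fixed, $F$ is affine in $z_j$. Since $z_j$ is a convex combination of point masses, no step increases $F$. Initially $F\le\rho\cdot OPT_f$ by Theorem 1, and at the end $F$ is the cost of the output. The algorithm solves one linear program of polynomial size and evaluates $F$ at most $mN$ times. $\square$

## 3 About the original proof

The proof in [1] also compares an optimal solution of LP with a second feasible solution. There, the second solution is built by applying

$$f(t)=\frac{(1-t)^M-1+Mt}{M-\rho}\qquad(M,N\ge2)$$

to the bundle variables and then recomputing the element variables. This requires four auxiliary statements:

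- $f$ is nonnegative, increasing and convex (Proposition 3 of [1]).
- $f$ is superadditive, which is shown by a separate probabilistic experiment (Proposition 4).
- $P(1-(1-1/P)^M)$ is nondecreasing in $P$, which is shown by differentiation and an induction on $M$ (Proposition 5). This handles sets with fewer than $N$ bundles.
- The transformed solution is feasible and costs at most $\sum_e c_ef(x_e)$ (Lemma 1 of [1]). This combines the three propositions with Jensen's inequality.

In Section 2, the second solution is obtained by a shift and a rescaling, and its feasibility can be read off the constraints. The function $f$, superadditivity and monotonicity in $P$ are no longer needed. What remains of the list is one use of Jensen's inequality, now over the elements instead of the bundles of a set.

The saving comes from treating the two parameters separately. Our Lemma 1 is a linear statement about LP and does not involve $M$. The estimate $\mathbf E[C(\mathcal E')]\le C(U)\varphi(\mu)$ involves neither $N$ nor optimality. Sets of unequal sizes, and the cases $N=1$ and $M=1$, need no special treatment.

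## 4 Concluding remarks

The proof also accounts for the form of the ratio. On an instance with $OPT_f>0$, the rounding loses a factor of at most $\sum_{k=0}^{M-1}(1-\mu)^k$, where $\mu$ is the cost-weighted mean of the positive $x_e$. The ratio $\rho$ is the value of this sum at the smallest mean that optimality allows, $\mu=1/N$. This agrees with the integrality gap instances of [1, Theorem 5], whose optimal fractional solution sets every variable to $1/N$ and which satisfy $OPT=\rho\cdot OPT_f$. Those instances show that the bounds of Theorems 1 and 2 cannot be improved relative to $OPT_f$.
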